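# Infinite-Dimensional Regression beyond Linearity: Learning Neural Operators with Singular Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution-free learning of deep neural operators on $L^2$ under squared loss. Each layer adds a trained operator of bounded $p$-Schatten norm to a frozen operator, which need not be compact. We assume no smoothness, and no bound depends on a discretization. Our main result is that these networks are batch learnable at a polynomial rate, at every depth, when the frozen operators are singular integrals such as the Hilbert transform, the Riesz transforms or the Leray projection. Yet any one of these operators can force linear regret in the online setting. When the frozen operators are dominated by positive operators, as standard skip connections are, the networks are online learnable with the regret of linear Schatten operators, up to logarithms. Finally, a frozen Schrödinger or wave propagator can destroy even batch learnability.

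## 1 Introduction

A neural operator maps functions to functions by alternating linear operators with a pointwise activation (Kovachki et al., 2023). Its layers typically contain a trained integral operator, which is compact, and a structural part, which is not. The simplest structural part is a skip connection. Scientific applications also insert known solvers between trained layers, such as the projection onto divergence-free vector fields (Kochkov et al., 2021). One would like guarantees for these models that hold for all data and survive refinement of the grid.

For linear operators, Raman et al. (2024) provide such guarantees. They prove that a ball in the $p$-Schatten norm has regret $O(T^{\max\{1/2,\,1-1/p\}})$, while a ball in the operator norm is not learnable even from i.i.d. data. On the Schatten scale, online and batch learnability therefore coincide. They ask for an extension to nonlinear operators.

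The nonlinear problem has a new feature. Adding a known operator to a linear class only shifts the targets. Inside a network, however, a known operator acts on nonlinear combinations of the input and the trained parameters. We show that its analytic properties then decide which kind of learning is possible. Our contributions are as follows.

1. Neural operators with frozen **singular integrals** are batch learnable at a polynomial rate, at every depth (Theorem 1). This is our main result.
2. Neural operators with frozen **regular** operators, meaning operators dominated by positive ones, have regret $\tilde O(T^{\max\{1/2,\,1-1/p\}})$ at every depth (Theorem 2). The exponent is optimal for $p\ge2$.
3. Both restrictions matter. Every nonconstant continuous multiplier that is homogeneous of degree zero forces linear regret in some network of depth three (Theorem 3). Schrödinger and wave propagators can prevent batch learning (Theorem 4).

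Our upper bounds track how many bits describe the values of a hidden layer at one point of the domain, across all examples. Regular operators keep this number small because they can be approximated by sampling. Singular integrals have nonintegrable kernels, so this argument is unavailable. For them we show that having a short description is equivalent, up to polynomial losses, to being bounded in the dual of a *grid norm*. A power of the grid norm is a polynomial. An argument of M. Riesz then shows that singular integrals are bounded on functions with values in this space.

### 1.1 Related Works

Tabaghi et al. (2019) and Raman et al. (2024) treat linear Schatten classes in the batch and online settings. Existing bounds for Fourier neural operators use a finite parametrization or smoothness of the target (Kim and Kang, 2024; Chandramoorthy et al., 2026). Brugiapaglia et al. (2026) survey the area, and Oliveira (2026) studies dependent data under a stochastic observation model.

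Closest to our work are norm-based bounds for ordinary networks. The width-independent bounds of Golowich et al. (2018) and Shamir (2026) control the Frobenius norm of each entire layer, which excludes even a frozen identity. Bartlett et al. (2017) allow reference matrices, but measure the trained part in a $(2,1)$-norm that Schatten norms do not control. Daniely and Granot (2024), Magen and Shamir (2023) and Lei and Xie (2026) allow reference matrices with one hidden layer. Magen and Shamir also show that dimension-free bounds fail when the reference matrix is followed by a general Lipschitz map. We know of no earlier dimension-free guarantee for deep networks containing singular integrals.

Several of our tools are borrowed. Grid norms are the graph norms of complete bipartite graphs (Hatami, 2010). Our inverse theorem for them combines sifting, as in Kelley et al. (2024), with an energy argument in the style of Frieze and Kannan (1999). We also use Maurey's sampling method (Pisier, 1981) and the description-length viewpoint of Daniely and Granot (2019). Naming a location by the first round in which it matters adapts the experts of Raman et al. (2024).

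## 2 Preliminaries

### 2.1 Neural Operator Basics

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space such that the real space $\mathcal V=L^2(\Omega)$ is separable. Functions with $w$ channels on a domain $\Omega_0$ correspond to $\Omega=\Omega_0\times[w]$. We write $\|K\|_{S_p}$ for the $\ell_p$ norm of the singular values of $K$.

Fix $c>0$, a $1$-Lipschitz activation $\phi$ with $\phi(0)=0$, and bounded *frozen* operators $\mathbf A=(A_1,\dots,A_L)$ on $\mathcal V$. The class $\mathcal F_p(\mathbf A)$ consists of all maps $f(x)=z_L$, where

$$v_0=x,\qquad z_l=A_lv_{l-1}+K_lv_{l-1}+b_l,\qquad v_l=\phi\circ z_l,$$

with $\|K_l\|_{S_p}\le c$ and $\|b_l\|\le c$. The instance space $\mathcal X$ and target space $\mathcal Y$ are the balls of radius $1$ and $c$ in $\mathcal V$.

**Definition 1 (Regular Operator).** An operator $A$ is *$a$-regular* if $|Av|\le P|v|$ pointwise for all $v$, where $P$ is a positivity-preserving operator of norm at most $a$.

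For a finite-dimensional normed space $E$, let $\operatorname{umd}(E)$ be the least constant such that

$$\mathbb E\Big\|\sum_j\pm d_j\Big\|_E^2\le \operatorname{umd}(E)^2\,\mathbb E\Big\|\sum_j d_j\Big\|_E^2$$

for all martingale difference sequences and all fixed signs.

**Definition 2 (UMD-Bounded Operator).** An operator $A$ is *$(a,\kappa)$-UMD-bounded*, where $\kappa\ge0$, if its coordinatewise extension to $L^2(\Omega;E)$ has norm at most $a\operatorname{umd}(E)^\kappa$ for every finite-dimensional normed space $E$.

This is the only property of singular integrals that we use. Section 3.1 gives examples.

### 2.2 Online and Batch Learning

In round $t$, an online learner $\mathcal A$ sees $x_t\in\mathcal X$, predicts $\hat y_t\in\mathcal Y$, and then sees $y_t\in\mathcal Y$. Its regret is

$$\mathtt R_{\mathcal A}(T,\mathcal F)=\sup_{(x_t,y_t)_{t\le T}}\mathbb E\Big[\sum_t\|\hat y_t-y_t\|^2-\inf_{f\in\mathcal F}\sum_t\|f(x_t)-y_t\|^2\Big].$$

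In the batch setting, $\mathcal E_n(\mathcal F)$ denotes the minimax expected excess risk from $n$ i.i.d. examples, over all distributions on $\mathcal X\times\mathcal Y$. A class is *online learnable* if some learner has regret $o(T)$, and *batch learnable* if $\mathcal E_n\to0$.

**Definition 3 (Rademacher Complexities).** For independent uniform signs $\epsilon_t$, let

$$\operatorname{Rad}_T(\mathcal F)=\sup_{x,y}\ \mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^T\epsilon_t\|f(x_t)-y_t\|^2,$$

where $(x_t,y_t)$ may depend on $\epsilon_{<t}$. Define $\operatorname{Rad}^{\rm iid}_T$ in the same way with deterministic examples.

By symmetrization, $\mathcal E_n\le2\operatorname{Rad}^{\rm iid}_n/n$, and approximate empirical risk minimization achieves this up to its optimization error. Also $\inf_{\mathcal A}\mathtt R_{\mathcal A}\le2\operatorname{Rad}_T$ (Rakhlin et al., 2015).

The second bound needs no compactness assumption here. Apply it to each finite set of examples, average the learner's random predictions, and project them onto $\mathcal Y$. Deterministic strategies form a compact set in the product of weak topologies, and the regret bound for each stream is a closed condition. Hence one strategy works for all streams.

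## 3 Neural Operators with Singular Integrals are Batch Learnable

**Theorem 1 (UMD-Bounded Layers are Batch Learnable).** Let $p\in[1,\infty)$ and let each $A_l$ be $(a,\kappa)$-UMD-bounded. Then

$$\mathcal E_n(\mathcal F_p(\mathbf A))\le\frac2n\operatorname{Rad}^{\rm iid}_n(\mathcal F_p(\mathbf A))\le Cn^{-\gamma},\qquad \gamma=\frac1{2\max\{p,2\}\,(17+10\kappa)^L},$$

where $C$ depends only on $L,p,c,a,\kappa$.

The bound does not depend on $\Omega$. Inputs, targets and trained parameters may oscillate or concentrate at arbitrarily fine scales. We have not optimized the exponent.

The proof rests on the next lemma. Let $Y$ be a random vector in a finite-dimensional Euclidean space, defined on a finite probability space with full support, and let $Y'$ be an independent copy. For even $h\ge2$, define the grid norm and its dual by

$$\|Y\|_\square=\big(\mathbb E\langle Y,Y'\rangle^h\big)^{1/(2h)},\qquad \|V\|_\square^*=\sup_{\|Y\|_\square\le1}\mathbb E\langle V,Y\rangle .$$

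**Lemma 1 (Grid Norms Measure Description Length).** The following hold with an absolute constant $C$.

(i) Both expressions are norms, with UMD constant at most $Ch^2$.

(ii) If $V$ takes at most $2^h$ nonzero values, then $\|V\|_\square^*\le2\|V\|_{L^{h/(h-1)}}$.

(iii) For every $V$ and $\eta\in(0,1/2]$, there is a random vector $\tilde V$ with $|\tilde V|\le|V|$ and

$$\|V-\tilde V\|_{L^2}\le(\eta\|V\|_\square^*)^{1/3}\,\|V\|_{L^4}^{2/3},$$

whose values lie in a union of $\exp(Ch\eta^{-5})$ subspaces of dimension at most $4\eta^{-4}$.

We apply this at each point $s\in\Omega$. The vector lists the values of a hidden layer at $s$ on the $n$ examples, and the randomness comes from the network selected by the Rademacher signs. Part (ii) turns a short description into a norm bound. Part (i) carries that bound through the singular integral, and part (iii) recovers a short description. Lemma 1 is proved in Appendix A and Theorem 1 in Appendix C.

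### 3.1 Examples of Frozen Operators

**Regular operators.** These include the identity, channel mixing, multiplication by a bounded function, and convolution with a finite measure, such as a translation or the heat semigroup. Every $a$-regular operator is $(a,0)$-UMD-bounded, by the triangle inequality on step functions.

**Singular integrals.** Let $m(D)$ be the Fourier multiplier with symbol $m$ on $\mathbb R^d$ or $\mathbb T^d$, with complex functions stored in two channels. Suppose $m$ is smooth on $\mathbb R^d\setminus\{0\}$ and $|\partial^\alpha m(\xi)|\le C_\alpha|\xi|^{-|\alpha|}$. The vector-valued Mikhlin theorem bounds the norm of $m(D)$ on $L^2(E)$ by a polynomial in $\operatorname{umd}(E)$ (Hytönen et al., 2016, Sections 5.1, 5.5 and 5.7). So $m(D)$ is UMD-bounded. This covers the Hilbert transform, the Riesz transforms, the Leray projection and imaginary powers of the Laplacian.

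Both families are closed under sums and products.

## 4 Neural Operators with Regular Layers are Online Learnable

**Theorem 2 (Regular Layers are Online Learnable).** Let $p\in[1,\infty)$ and let each $A_l$ be $a$-regular. Then, for $T\ge2$,

$$\inf_{\mathcal A}\mathtt R_{\mathcal A}(T,\mathcal F_p(\mathbf A))\le2\operatorname{Rad}_T(\mathcal F_p(\mathbf A))\le C\log^C(2T)\;T^{\max\{\frac12,\,1-\frac1p\}},$$

where $C$ depends only on $L,p,c,a$.

The proof is in Appendix D. For $p\ge2$, the lower bound $c^2T^{1-1/p}$ of Raman et al. (2024) shows that the exponent is optimal, already for $L=1$ and $A_1=0$.

Standard neural operators also train their channel matrices. More generally, let each $A_l$ range over a bounded subset of a fixed finite-dimensional space of regular operators. A $1/T$-net has $T^{O(1)}$ elements. Exponential weights over the corresponding learners adds $O(\sqrt{T\log T})$ regret, so the regret bound persists. Holdout validation extends the risk bound of Theorem 1 in the same way.

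## 5 Lower Bounds and Hardness Results

In this section $\phi$ is the ReLU, $\Omega=\mathbb T^d\times[w]$, and $e_\xi(s)=e^{2\pi i\langle\xi,s\rangle}$. We say that $\mathbf A$ is *built from* $m(D)$ if each $A_l$ is a finite sum of products of constant channel matrices and copies of $m(D)$. The lower bounds use only the biases, so they hold for every $p$.

**Lemma 2 (Networks Evaluate the Symbol).** Let $|m|\le1$ and $c,\eta>0$. There are a depth-three $\mathbf A$ built from $m(D)$, a number $\nu\in(0,c]$, and networks $f_\zeta\in\mathcal F_p(\mathbf A)$ such that

$$\|f_\zeta(e_\xi)-\nu\,m(\xi+\zeta)\|\le\nu\eta\qquad\text{for all }\xi,\zeta\in\mathbb Z^d.$$

Here complex numbers are identified with constant functions.

*Proof.* By universal approximation (Leshno et al., 1993), choose a one-hidden-layer ReLU network $\Psi_2$ within $\eta/2$ of $(u,u')\mapsto\bar uu'$ on $\{|u|,|u'|\le1\}\subset\mathbb C^2$. Let $\ell\ge1$ bound its global Lipschitz constant. Choose a second such network $\Psi_1$ within $\eta/(4\ell)$ of $uu'$.

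The function $g=\Psi_1(e_\xi,e_\zeta)$ is within $\eta/(4\ell)$ of $e_{\xi+\zeta}$. Hence $m(D)g$ is equally close in $L^2$ to $m(\xi+\zeta)e_{\xi+\zeta}$, and

$$\|\Psi_2(g,m(D)g)-m(\xi+\zeta)\|\le\eta .$$

This is a depth-three network with input $e_\xi$. The contribution of $e_\zeta$ and all constants go into the biases, whose norms are bounded independently of $\zeta$. Multiplying $A_1$ and all biases by a small $\nu$ meets the norm constraints and multiplies the output by $\nu$. ∎

**Theorem 3 (Singular Integrals Force Linear Regret).** Let $m$ be continuous, nonconstant and homogeneous of degree zero on $\mathbb R^d\setminus\{0\}$. For every $c>0$, there are a depth-three $\mathbf A$ built from $m(D)$ and $c'>0$ such that, for all $T$,

$$\inf_{\mathcal A}\mathtt R_{\mathcal A}(T,\mathcal F_p(\mathbf A))\ge c'T .$$

*Proof.* Rescale so that $|m|\le1$. Choose nonzero integer vectors $\omega,\omega'$ with $\Delta=|m(\omega)-m(\omega')|>0$, and apply Lemma 2 with $\eta=\Delta/8$. Put $\xi_i=R^{2i}\omega$ and $\zeta_j=R^{2j+1}\omega'$ for a large integer $R$. Then $m(\xi_i+\zeta_j)$ is within $\eta$ of $m(\omega)$ if $i>j$, and within $\eta$ of $m(\omega')$ otherwise.

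We now use the threshold adversary of Littlestone (1988). Draw $j$ uniformly from $\{0,\dots,2^T-1\}$ and present the instances $e_{\xi_i}$ queried by binary search for $j$. The target is $\nu m(\omega)$ if $i>j$ and $\nu m(\omega')$ otherwise. Given the past, both targets are equally likely, so the learner's expected loss is at least $\nu^2\Delta^2/4$ per round. The network $f_{\zeta_j}$ loses at most $\nu^2\Delta^2/16$ per round. Some fixed $j$ therefore forces regret at least $3\nu^2\Delta^2T/16$. ∎

Theorems 1–3 classify the classical homogeneous multipliers.

**Corollary 1.** Let $m$ be smooth and homogeneous of degree zero on $\mathbb R^d\setminus\{0\}$, and let $p<\infty$. All classes $\mathcal F_p(\mathbf A)$ built from $m(D)$ are batch learnable. All of them are online learnable if and only if $m$ is constant.

### 5.1 Lower Bounds in the Batch Setting

**Theorem 4 (Propagators Prevent Batch Learning).** Let $m(\xi)=e^{2\pi i\theta|\xi|^2}$ with $\theta$ irrational, or let $m(\xi)=e^{2\pi i\theta|\xi|}$ with $\theta\ne0$ and $d\ge2$. For every $c>0$, there is a depth-three $\mathbf A$ built from $m(D)$ with $\inf_n\mathcal E_n(\mathcal F_p(\mathbf A))>0$.

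*Proof.* Identify $j\in\mathbb Z$ with $(j,0,\dots,0)$. We claim that there are unimodular numbers $\chi(j)$ such that, for each $|\alpha|\le|\theta|$, the sequence $\chi(j)e^{2\pi i\alpha j}$ is a pointwise limit of translates $m(j+\zeta)$.

For the first symbol, $m(j+N)=m(j)e^{2\pi i(\theta N^2+2\theta Nj)}$. The pairs $(\theta N^2,2\theta N)$ are dense modulo one by Weyl's theorem, so we take $\chi=m$.

For the second symbol, choose an integer vector $\omega$ with $\theta\omega_1/|\omega|$ close to $\alpha$. Let $N\to\infty$ with $\theta N|\omega|\to0$ modulo one. Since $|j+N\omega|=N|\omega|+j\omega_1/|\omega|+o(1)$, we take $\chi=1$.

Fix a large even integer $R$. Given bits $a_1,\dots,a_{2n}$, put $\alpha=\frac12\sum_ia_iR^{-i}$. Then $\alpha R^i=a_i/2+O(1/R)$ modulo one. By the claim and Lemma 2 with $\eta=1/8$, some network maps each $e_{R^i}$ within $\nu/4$ of $\nu(-1)^{a_i}\chi(R^i)$.

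Choose the bits uniformly, and use the uniform distribution on these $2n$ labeled examples. A test instance is unseen with probability at least $1/2$, and the expected loss on an unseen instance is at least $\nu^2$. Thus $\mathcal E_n\ge\nu^2/2-\nu^2/16$. ∎

## 6 Discussion and Open Questions

With the same constraints on the trained parameters, three regimes occur. A negative entry means that some architecture of depth three fails.

| Frozen operators | Batch learnable | Online learnable |
|---|---|---|
| Skip connections, translations, heat flow | Yes | Yes |
| Hilbert and Riesz transforms, Leray projection | Yes | No |
| Propagators in Theorem 4 | No | No |

Our batch exponent decays exponentially with depth, and we have no matching lower bound. This leaves the following question.

> Is there a rate for singular integrals whose exponent does not depend on the depth?

Outside the family in Corollary 1, we give sufficient conditions and obstructions, but no characterization. Any characterization must be sensitive to arithmetic. For rational $\theta$, the Schrödinger symbol is periodic, so its propagator is a finite combination of translations and Theorem 2 applies.

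> Which bounded operators on $L^2$ preserve batch or online learnability at every depth?

## Appendix A. Proof of Lemma 1

We use two known facts (Bourgain, 1983; Hytönen et al., 2016, Sections 4.2, 5.1 and 5.2). First, $\operatorname{umd}(E^*)=\operatorname{umd}(E)$. Second, if the periodic Hilbert transform $H$ has norm at most $M$ on $L^r(\mathbb T;E)$ for some $1<r<\infty$, then $\operatorname{umd}(E)\le CM^2$ for an absolute $C$.

**Lemma 3 (Polynomial Norms).** Let $r$ be even. Suppose $\|y\|_E^r=\Theta(y,\dots,y)$ for an $r$-linear form with $|\Theta(y_1,\dots,y_r)|\le\prod_i\|y_i\|_E$. Then $\operatorname{umd}(E)\le Cr^2$.

*Proof.* We follow Riesz (1928). Let $f$ be an $E$-valued trigonometric polynomial of mean zero. Then $F=f+iHf$ has only positive frequencies, so $\int\Theta(F,\dots,F)=0$. One term of the expansion is $i^r\|Hf\|_E^r$. Bounding all other terms gives

$$2\int\|Hf\|_E^r\le\int(\|f\|_E+\|Hf\|_E)^r .$$

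By Minkowski's inequality, $\|Hf\|_{L^r}\le(2^{1/r}-1)^{-1}\|f\|_{L^r}$. Removing the mean of a general $f$ costs a factor two, so $H$ has norm at most $3r$. ∎

Lemma 3 applies to $L^4$ with Euclidean values. It also applies to $\ell_r^N$, which is within a factor two of $\ell_\infty^N$ when $r\ge\log_2N$. By duality,

$$\operatorname{umd}(\ell_1^N)=\operatorname{umd}(\ell_\infty^N)\le C\log^2(2N).\tag{1}$$

**Proof of (i).** Note that $\|Y\|_\square^h=|\mathbb E\,Y^{\otimes h}|$. Let primes denote evaluation at one independent sample point. Then

$$\mathbb E\langle Y,Z'\rangle^h=\langle\mathbb E\,Y^{\otimes h},\mathbb E\,Z^{\otimes h}\rangle\le\|Y\|_\square^h\|Z\|_\square^h.\tag{2}$$

By Hölder's inequality, the $2h$-linear form $\mathbb E\prod_{j\le h}\langle Y_j,Z_j'\rangle$ is bounded by $\prod_j\|Y_j\|_\square\|Z_j\|_\square$. Expanding $\|Y+Z\|_\square^{2h}$ now gives the triangle inequality. Definiteness follows by considering the event that the two sample points coincide. Apply Lemma 3 and duality.

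**Proof of (ii).** Let $u_1,\dots,u_N$ be the unit directions of the nonzero values of $V$. Taking $Z=u_j$ in (2) gives $\|\max_j|\langle u_j,Y\rangle|\|_{L^h}\le N^{1/h}\|Y\|_\square$. Hölder's inequality completes the proof.

**Proof of (iii).** For each sample point, maintain a subspace, initially $\{0\}$, and let $\tilde V$ be the projection of $V$ onto it. Put $Y=(V-\tilde V)/|V|$, with $Y=0$ where $V=0$. Thus $|Y|\le1$.

Suppose $\|Y\|_\square>\eta$. Then $|\langle Y,Y'\rangle|\ge\eta^2/2$ with probability at least $\eta^{2h}/2$. Fix a value $u$ of $Y'$ for which the event $|\langle Y,u\rangle|\ge\eta^2/2$ has at least this probability. Add $u$ to the subspace of every sample point in the event. At each such point, $|Y|^2$ falls by at least $\eta^4/4$.

Repeat until $\|Y\|_\square\le\eta$. There are at most $8\eta^{-2h-4}$ rounds, and each point is updated at most $4\eta^{-4}$ times. This gives the stated number and dimension of subspaces. At termination,

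$$\mathbb E\frac{|V-\tilde V|^2}{|V|}=\mathbb E\langle V,Y\rangle\le\eta\|V\|_\square^* .$$

Since $|V-\tilde V|\le|V|$, Hölder's inequality yields

$$\mathbb E|V-\tilde V|^2\le\mathbb E\Big[\Big(\frac{|V-\tilde V|^2}{|V|}\Big)^{2/3}|V|^{4/3}\Big]\le(\eta\|V\|_\square^*)^{2/3}\|V\|_{L^4}^{4/3}.\qquad∎$$

## Appendix B. Approximation by Codebooks

Assume $T\ge2$, with $T=n$ in the batch setting. We may assume $p\ge2$, since $\mathcal F_p\subseteq\mathcal F_2$ otherwise. The constant $C$ depends only on $L,p,c,a,\kappa$, and $\Lambda$ denotes a quantity $C\log^C(2T)$. Both may change from line to line.

A *field* is a square-integrable map $V:\Omega\times\{\pm1\}^T\to\mathbb R^T$. Operators act on each function $V_t(\cdot,\epsilon)$. For $v\in\mathbb R^T$, put

$$|v|_2=\Big(\frac1T\sum_tv_t^2\Big)^{1/2},\qquad |v|_\infty=\max_t|v_t|.$$

For scalar functions of $(s,\epsilon)$, write $\|r\|^2=\mathbb E\int r^2d\mu$. For $q\in\{2,\infty\}$, write $\|V\|_q=\|\,|V|_q\|$.

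In the online setting, *predictable* means that coordinate $t$ depends on $\epsilon$ only through $\epsilon_{<t}$. In the batch setting, it means that there is no dependence on $\epsilon$. This appendix applies with either meaning.

**Definition 4 (Simple Fields).** Let $k\ge k_0:=\log_2(2T)$.

- A field $U$ is *$k$-local* if, at each $(s,\epsilon)$, it agrees with one of at most $2^k$ predictable fields $u$, its codewords. The codewords must satisfy $|u_t|\le\beta_t$ for a common predictable *envelope* with $0\le\beta_1\le\dots\le\beta_T$ and $\|\beta_T\|\le2^k$.
- A field $W$ is *$k$-global* if $W(s,\epsilon)=r(s,\epsilon)g(\epsilon)$, where the *scale* satisfies $\|r\|\le2^k$, and the codeword $g$ is one of at most $2^k$ predictable maps $\{\pm1\}^T\to[-1,1]^T$.
- A field is *$k$-simple* if it equals $U+W$ for such fields with $U_tW_t=0$ everywhere.

The scale and the choice of codeword may depend on all of $(s,\epsilon)$. For $0<k<k_0$, only the zero field is $k$-simple. Let $e_k^q(V)$ be the distance in $\|\cdot\|_q$ from $V$ to the $k$-simple fields.

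A predictable field with $\|V\|_\infty\le T^C$ is $Ck_0$-local. A scalar function of norm at most $T^C$, repeated in every coordinate, is $Ck_0$-global. Since $k$ can always be increased, the conditions "at most $2^k$" below can be relaxed to "at most $2^{Ck}$".

**Lemma 4 (Pointwise Maps).** Let $k\ge k_0$.

(a) Let $V^1,\dots,V^m$ be $k$-simple, with $m\le2^k$, and let $|c_j(s,\epsilon)|\le2^k$. Let $\Phi:\mathbb R^m\to\mathbb R$ be positively homogeneous and $2$-Lipschitz for the $\ell_1$ norm. Then

$$e^\infty_{Cmk}\big(\Phi(c_1V^1,\dots,c_mV^m)\big)\le1/T.$$

(b) If $Z$ is $k$-local and $D$ is $k$-simple, then

$$e^q_{\Lambda k}\big(\phi(Z+D)-\phi(Z)\big)\le C\|D\|_q/\sqrt k+C/T.$$

*Proof.* (a) Write $V^j=U^j+r_jg^j$, with envelopes $\beta^j$. Put $\beta=2^k\sum_j\beta^j$, $r=\sum_j|c_jr_j|$ and $\eta=2^{-7k}$. Both $\|\beta_T\|$ and $\|r\|$ are at most $2^{3k}$. At each $(s,\epsilon)$, let $\tau$ be the first $t$ with $\beta_t>\eta r$, or $T+1$ if there is none. All rounding below is toward zero, to multiples of $\eta$.

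For $t<\tau$, discard the local parts and round $c_jr_j/r$ to $d_j$, with $0/0=0$. Use the scale $2r$ and the global codeword

$$\tfrac12\Phi\big((d_jg^j_t)_j\big)\mathbf 1_{t<\tau}.$$

For $t\ge\tau$, round $c_j$ to $c_j'$ and round $c_jr_j/\beta_\tau\in[-1/\eta,1/\eta]$ to $d_j'$. Use the local codeword

$$\Phi\big((c_j'U^j_t+d_j'\beta_\tau g^j_t)_j\big)\mathbf 1_{t\ge\tau},$$

which is bounded by $2(1+m/\eta)\beta_t$.

Once $\tau$, the rounded numbers and the original codewords are fixed, both expressions are predictable. There are $2^{Cmk}$ choices. The error is at most $2\eta(m+1)(r+\beta_T)$, which has norm at most $1/T$.

(b) Run the same construction. Homogeneity was used only for $t<\tau$. There it remains to approximate $\phi(rg_t)$, where $W=rg$ is the global part of $D$.

Discard it if $|g|_\infty<2^{-2k}$, at a cost of $1/T$. Otherwise record the power of two $\lambda$ with $\lambda/2<|g|_\infty\le\lambda$. Discarding the coordinates with $|g_t|<\lambda/(kT)$ costs at most $2|W|_q/k$.

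On the remaining range, $\psi(z)=\phi(rz)/(rz)$ is bounded by one and is $2$-Lipschitz in $\ln|z|$ on each half-line. Such functions have a uniform $k^{-1/2}$-net of size $\exp(C\sqrt k\log(kT))$. Use the codeword $g_t\tilde\psi(g_t)\mathbf 1_{t<\tau}$, where $\tilde\psi$ is the net element, extended by zero. ∎

**Lemma 5 (Maurey Sampling).** Let $k\ge k_0$, let $V^1,\dots,V^N$ be $k$-simple, and let $m,N\le2^k$. With $S=\sum_j|V^j|_q$,

$$e^q_{Cmk}\Big(\sum_jV^j\Big)\le\Lambda m^{-1/2}\|S\|+C/T.$$

*Proof.* At each $(s,\epsilon)$, discard the terms with $|V^j|_q\le2^{-4k}S$. Since $\|S\|\le2^{2k+1}$, this costs at most $1/T$. Draw $m$ independent vectors, each equal to $SV^j/|V^j|_q$ with probability $|V^j|_q/S$ for the remaining $j$, and zero otherwise.

The norm $|\cdot|_q$ has type-two constant at most $C\sqrt{\log 2T}$. So for some outcome, the average approximates the sum within $\Lambda S/\sqrt m$. A pointwise selection among the $V^j$ and zero is $3k$-simple, and the coefficients are at most $2^{4k}$. Apply Lemma 4(a). ∎

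**Lemma 6 (Regular and Hilbert–Schmidt Operators).** Let $b\le CT$. Suppose that either (i) $B$ is a fixed $b$-regular operator, or (ii) $B=B(\epsilon)$ acts between two $L^2$ spaces and $\|B(\epsilon)\|_{S_2}\le b$. Then $\|BV\|_q\le b\|V\|_q$ for every field. If $V$ is $k$-simple and $m\le2^k$, then

$$e^q_{Cmk}(BV)\le\Lambda b\,m^{-1/2}\|V\|_q+C/T.$$

*Proof.* Let $E_i$ be finitely many disjoint sets with measures $0<\mu_i<\infty$, and put $a_i=B\mathbf 1_{E_i}$. For each $\epsilon$ and all $h_i\ge0$,

$$\int\Big(\sum_i|a_i|h_i\Big)^2d\mu\le b^2\sum_i\mu_ih_i^2.\tag{3}$$

In case (i) this follows from domination. In case (ii) it follows from Cauchy–Schwarz and $\sum_i\mu_i^{-1}\int a_i^2\le b^2$. The first claim follows by density.

Write $V=U+W$ as in Definition 4. Round the envelope, the local codewords and the scale toward zero on a fine finite grid. This preserves the definition. We may therefore assume that they, and the choices of codewords, are constant on such sets $E_i$, and that $V$ vanishes elsewhere.

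We will express $BV$, up to error $C/T$, as a sum of $2^{Ck}$ fields that are $Ck$-simple and have $\|S\|\le2b\|V\|_q+1/T$. Lemma 5 then finishes the proof.

*Global part.* Write $W=\sum_gr_gg$, where $r_g$ is the scale restricted to the set on which $g$ is chosen. Each $(Br_g)g$ is $Ck$-global. By (3), these terms contribute at most $b\|W\|_q$ to $\|S\|$.

*Local part.* Put $\eta=2^{-3k}$, and let $\tau_i$ be the first $t$ with $\beta_t(i)\ge\eta\beta_T(i)$. Set the coordinates of $U(i)$ before $\tau_i$ to zero. By (3), this changes $BU$ by at most $C/T$. For each $\tau\le T$, define a distribution on indices by

$$\pi_\tau(i)\propto|a_i(s)|\beta_\tau(i)\quad\text{in case (i)},\qquad \pi_\tau(i)\propto\mu_i\beta_\tau(i)^2\quad\text{in case (ii)}.$$

Terms of weight zero contribute nothing and are omitted. In both cases,

$$\mathbb E\int\sum_i\frac{a_i^2\beta_\tau(i)^2}{\pi_\tau(i)}\,d\mu\le b^24^k.\tag{4}$$

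Take $TM$ independent uniform variables, shared by all $(s,\epsilon)$. Use inverse distribution functions to obtain indices $i_{\tau j}\sim\pi_\tau$ for $j\le M$. With $i=i_{\tau j}$, put

$$X^{\tau j}=\frac{a_iU(i)\mathbf 1\{\tau_i=\tau\}}{M\pi_\tau(i)},\qquad R^{\tau j}=\frac{a_i\beta_\tau(i)}{\eta M\pi_\tau(i)} .$$

Then $|X^{\tau j}|_\infty\le|R^{\tau j}|$. Over the sampling, the $X^{\tau j}$ are independent, their sum has mean $BU$, and $\sum|X^{\tau j}|_q$ has mean $\sum_i|a_i||U(i)|_q$.

By (4), taking $M=2^{Ck}$ makes the mean of $\sum\|R^{\tau j}\|^2$ at most $T^{-3}/10$. By variance bounds and Markov's inequality, some outcome satisfies

$$\Big\|\sum X^{\tau j}-BU\Big\|_\infty\le\frac1T,\qquad \Big\|\sum|X^{\tau j}|_q\Big\|\le b\|U\|_q+\frac1T,\qquad \max\|R^{\tau j}\|\le1.$$

Finally, $X^{\tau j}=R^{\tau j}g$, where either $g=0$ or, for a codeword $u$ of $U$,

$$g_t=\operatorname{clip}_{[-1,1]}\big(\eta\,u_t(i_{\tau j})/\beta_\tau(i_{\tau j})\big)\mathbf 1_{t\ge\tau}.$$

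These sequences are predictable. In case (ii) they do not depend on $s$, so $X^{\tau j}$ is $Ck$-global. In case (i), $R^{\tau j}\mathbf 1_{t\ge\tau}$ is predictable, so $X^{\tau j}$ is $Ck$-local with envelope $|R^{\tau j}|\mathbf 1_{t\ge\tau}$. ∎

**Lemma 7 (Rademacher Sums of Simple Fields).** If $V,V'$ are $k$-simple, then with probability at least $1-C/T$,

$$\Big|\sum_t\epsilon_t\int V_tV_t'\,d\mu\Big|\le C\sqrt{kT}\int|V|_\infty|V'|_2\,d\mu+C.$$

*Proof.* Call a predictable real sequence $z$ *bad* at $\epsilon$ if $|\sum_t\epsilon_tz_t|>C_1\sqrt{kT}|z|_2$. For large $C_1$, we claim

$$\mathbb E\big[|z|_\infty^j\mathbf 1_{\rm bad}\big]\le2^{-20k}\,\mathbb E|z|_\infty^j\qquad(j=0,1,2).\tag{5}$$

On a bad path, let $\tau$ be the first time with $|z_\tau|\ge|z|_\infty/T$. Choose the integer $0\le i\le2k_0$ with $2^{i-1}|z_\tau|<\sqrt T|z|_2\le2^i|z_\tau|$. The terms before $\tau$ total at most $|z|_\infty$ in absolute value, so

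$$\sum_{t\ge\tau}z_t^2\le4^iz_\tau^2,\qquad \Big|\sum_{t\ge\tau}\epsilon_tz_t\Big|>(C_1\sqrt k-1)2^{i-1}|z_\tau|.$$

For fixed $(\tau,i)$ and given $\epsilon_{<\tau}$, the exponential supermartingale inequality bounds the probability of this event by $2\exp(-(C_1\sqrt k-1)^2/8)$. Use $|z|_\infty\le T|z_\tau|$ and sum over $(\tau,i)$ to get (5).

Because local and global parts have disjoint supports, we may assume that each of $V,V'$ is local or global. At each $s$, apply (5) to the at most $2^{2k}$ coordinatewise products $z$ of codewords. Points at which the chosen product is not bad give the main term. Let $h(s,\epsilon)=\max_z|z|_\infty\mathbf 1_{\rm bad}$.

- If both fields are global, then with probability at least $1-2^{-18k}$ no product is bad.
- If exactly one is global, with scale $r$, the bad points contribute at most $T\int|r|h\,d\mu$, and $\|h\|\le2^{-8k}$.
- If both are local, the bad points contribute at most $T\int h\,d\mu$, and $\mathbb E\int h\,d\mu\le2^{-16k}$.

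In the last two cases the contribution has mean at most $1/T$, and Markov's inequality applies. ∎

**Fields of a network.** Fix the examples in Definition 3. For each $\epsilon$, choose a network within one of the supremum, so that $K_l$ and $b_l$ depend on $\epsilon$. Its layers on the $T$ instances define fields $z_l,v_l$. Let $z_l^\circ,v_l^\circ$ be the predictable fields obtained with all $K_l$ and $b_l$ equal to zero. Put

$$V^\circ=z_L^\circ-y,\qquad Q(D)=\sum_t\epsilon_t\int D_t(D_t+2V_t^\circ)\,d\mu.$$

Since $\sum_t\epsilon_t\int(V_t^\circ)^2d\mu$ has mean zero, it suffices to bound $\mathbb E\,Q(z_L-z_L^\circ)$. We will use the identity

$$Q(D)-Q(D')=\sum_t\epsilon_t\int(D-D')_t(D+D'+2V^\circ)_t\,d\mu.\tag{6}$$

## Appendix C. Upper Bound Proofs for the Batch Setting

**Lemma 8 (Singular Integrals Preserve Short Descriptions).** In the batch setting, let $A$ be $(a,\kappa)$-UMD-bounded and let $V$ be $k$-simple. For $1/T\le\delta\le1/2$,

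$$e^2_{k'}(AV)\le\delta\|V\|_2+C/T,\qquad k'=\Lambda k^{17+10\kappa}\delta^{-15}.$$

*Proof.* Take $k$ to be an integer and write $V=U+W$. By Lemma 4(a), we may treat the two parts separately.

*Global part.* Write $W=\sum_gr_gg$ as before. For each $\epsilon$, apply Definition 2 to the $\ell_1$-valued function $(r_g|g|_2)_g$. By (1),

$$\Big\|\sum_g|Ar_g|\,|g|_2\Big\|\le Ck^{2\kappa}\|W\|_2 .$$

Lemma 5 with $m=\Lambda k^{4\kappa}\delta^{-2}$ gives the required approximation.

*Local part.* Below, $L^r$ norms are taken over $\epsilon$ at fixed $s$, with values in $(\mathbb R^T,|\cdot|_2)$. Use the grid norm with $h=2k$. Put

$$\rho(s)=\|U(s,\cdot)\|_{L^2}+2^{-2k}\beta_T(s).$$

Then $\|\rho\|\le\|U\|_2+2^{-k}$ and $|U|_2\le2^{2k}\rho$. Split $U=\sum_{j=0}^{2k}U^j$, where $U^0$ is the part with $|U|_2\le\rho$ and $U^j$ is the part with $2^{j-1}\rho<|U|_2\le2^j\rho$.

By Chebyshev's inequality, $U^j(s,\cdot)$ is nonzero with probability at most $4^{1-j}$. It takes at most $2^k$ nonzero values, because the codewords are deterministic. This is where the batch setting is essential. Lemma 1(ii) and $j\le h$ give

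$$\|U^j(s,\cdot)\|_\square^*\le32\cdot2^{-j}\rho(s),\qquad \|U^j(s,\cdot)\|_{L^4}\le2^{j/2}\rho(s).$$

Let $Z=AU^j$, $\alpha(s)=\|Z(s,\cdot)\|_\square^*$ and $\lambda(s)=\|Z(s,\cdot)\|_{L^4}$. Definition 2, Lemma 1(i) and Lemma 3 give

$$\|\alpha\|\le Ck^{2\kappa}2^{-j}\|\rho\|,\qquad\|\lambda\|\le C2^{j/2}\|\rho\|.$$

Apply Lemma 1(iii) at each $s$. To make the choices measurable, first approximate $Z$ by a step function. In Hölder's inequality the powers of $2^j$ cancel:

$$\|Z-\tilde Z\|_2\le\eta^{1/3}\|\alpha\|^{1/3}\|\lambda\|^{2/3}\le C\eta^{1/3}k^{2\kappa/3}\|\rho\|.$$

It remains to replace subspaces by finite sets. Let $M=2^k/\eta$, and set $\tilde Z$ to zero where $|\tilde Z|_2>M\lambda(s)$. In each subspace, round to a $\lambda(s)/M$-net of the ball of radius $M\lambda(s)$. These two operations cost at most $2\|\lambda\|/M\le C\eta\|\rho\|$.

Each net has at most $(3M^2)^{4\eta^{-4}}$ points. The result is therefore $Ck\eta^{-5}$-local, with envelope $\sqrt TM\lambda$. Summing over $j$ gives a $Ck^2\eta^{-5}$-local approximation of $AU$ with error at most

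$$Ck^{1+2\kappa/3}\eta^{1/3}\|\rho\|.$$

Choose $\eta^{-1}=Ck^{3+2\kappa}\delta^{-3}$. ∎

### C.1 Proof of Theorem 1

Put $G=17+10\kappa$ and $\delta=T^{-\gamma}$. By enlarging $C$, we may assume $\delta\le1/2$.

Remove the singular values of each $K_l$ that are at most $c\delta$. This changes the Rademacher sum by at most $C\delta T$. The remaining operators have operator norm at most $c$ and Hilbert–Schmidt norm at most $b=c\delta^{1-p/2}$. From now on the fields refer to this truncated network.

We claim that $z_l$ and $v_l$ are within $C\delta$, in $\|\cdot\|_2$, of $\Lambda\delta^{-\alpha_l}$-simple fields, where

$$\alpha_0=0,\qquad\alpha_{l+1}=\max\{\alpha_l+p,\ G\alpha_l+15\}.$$

The input is $Ck_0$-local. For the inductive step, the existing error grows by a constant factor, because the layers have bounded operator norm. Apply Lemma 8 to $A_{l+1}$, and Lemma 6 to $K_{l+1}$ with $m=\Lambda\delta^{-p}$. The bias is global. Lemma 4 handles the sum and the activation, using $\alpha_{l+1}\ge2$. This proves the claim. The recursion gives $\alpha_L+p\le pG^L$.

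Next let $D=z_L-z_L^\circ$. We claim that $\|D\|_\infty\le\Lambda b$. Cauchy–Schwarz, applied to the integral kernel of $K_l$, gives $\|K_lv_{l-1}\|_\infty\le Cb$. By (1), each $A_l$ increases $\|\cdot\|_\infty$ by a factor of at most $\Lambda$. The activation does not increase differences. The claim follows by induction.

Take a simple approximation of $D$ and clip its coordinates at $\pm|D|_\infty$. The clipping level is a global field, so Lemma 4(a) applies. We obtain a $k$-simple field $D'$ with

$$k\le\Lambda\delta^{-\alpha_L},\qquad\|D-D'\|_2\le C\delta,\qquad\|D'\|_\infty\le\Lambda b.$$

The field $D'+2V^\circ$ has $\|\cdot\|_2$ norm at most $C$ and is within $1/T$ of a $Ck$-simple field. Apply Lemma 7 to $Q(D')$, and use (6) to pass to $Q(D)$. On the exceptional event, use $|Q(D)|\le CT$. This gives

$$\mathbb E\,Q(D)\le C\delta T+\Lambda b\sqrt{kT}.$$

Finally, $b^2k/\delta^2\le\Lambda\delta^{-pG^L}=\Lambda\sqrt T$. The second term is therefore at most $\Lambda\delta T^{3/4}\le C\delta T$. ∎

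## Appendix D. Upper Bound Proof for the Online Setting

We prove Theorem 2. For a field $D$, define

$$N(D)=\max\Big\{1,\ \sup_{0<k\le T}\sqrt k\,e_k^\infty(D)\Big\}.$$

Taking $k=1$ shows that $\|D\|_\infty\le N(D)$.

**Step 1: rules for $N$.** Let $Z$ be predictable, with $\int Z_t^2d\mu\le C$ for all $t$ and $\epsilon$, and let $b\ge1$.

1. A sum of at most $C\log(2T)$ fields satisfies $N(\sum_jD^j)\le\Lambda\max_jN(D^j)$.
2. $N(\phi(Z+D)-\phi(Z))\le\Lambda N(D)$.
3. For $B$ as in Lemma 6, $N(BD)\le\Lambda bN(D)$.
4. For $B$ as in Lemma 6(ii), $N(BZ)\le\Lambda b$.

Rules 1 and 2 follow from Lemma 4.

For Rule 3, fix $2^J\le T$. For $j\le J$, choose a $2^j$-simple field $D^j$ with $\|D-D^j\|_\infty\le2N(D)2^{-j/2}$, where $D^0=0$. Each difference $D^j-D^{j-1}$ is within $1/T$ of a $C2^j$-simple field of norm at most $CN(D)2^{-j/2}$.

Apply Lemma 6 to each nonzero difference with $m=2^{J-j}$. Each resulting field is $C2^J$-simple and has error at most $\Lambda bN(D)2^{-J/2}$. The remainder $B(D-D^J)$ obeys the same bound. Summing with Lemma 4(a) gives

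$$e^\infty_{\Lambda2^J}(BD)\le\Lambda bN(D)2^{-J/2}.$$

Together with $\|BD\|_\infty\le bN(D)$, this proves Rule 3.

For Rule 4, let $\Gamma$ be a linear isometry from $\mathcal V$ onto a space of centered Gaussian variables. On the underlying probability space, $\Gamma Z$ is a predictable field with $\|\Gamma Z\|_\infty\le C\sqrt{\log2T}$. Hence $N(\Gamma Z)\le\Lambda$. Apply Rule 3 to $BZ=(B\Gamma^*)\Gamma Z$.

**Step 2: truncating the Schatten operators.** Let $K_l^i$ be the part of $K_l$ with singular values in $(c2^{-i-1},c2^{-i}]$. Its operator norm is at most $c2^{-i}$, and $\|K_l^i\|_{S_2}\le C2^{i(p/2-1)}$. For $0\le j\le J=\lfloor(\log_2T)/p\rfloor$, define

$$v_0^j=x,\qquad z_l^j=A_lv_{l-1}^j+\sum_{i=0}^jK_l^iv_{l-1}^{j-i}+b_l,\qquad v_l^j=\phi(z_l^j).$$

By induction on $l$, on every instance and path, $z_l^j$ is within $\Lambda2^{-j}$ of $z_l$ in $\mathcal V$. Indeed, term $i$ contributes error at most $c2^{-i}\Lambda2^{-(j-i)}$, and the omitted singular values contribute at most $C2^{-j}$.

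A second induction gives

$$N(z_l^j-z_l^\circ)\le\Lambda2^{j(p/2-1)}.$$

To see this, split $v_{l-1}^{j-i}$ into $v_{l-1}^\circ$ and the remainder, and apply Rules 1–4. The factors $2^{i(p/2-1)}$ and $2^{(j-i)(p/2-1)}$ multiply to the claimed one.

Put $D=z_L^J-z_L^\circ$. Replacing $z_L$ by $z_L^J$ changes the Rademacher sum by at most $\Lambda T^{1-1/p}$. Moreover, $N(D)\le\Lambda T^{1/2-1/p}$, and $\int D_t^2d\mu\le\Lambda$ on every path.

**Step 3: chaining.** For $2^j\le T$, take a $2^j$-simple approximation $F$ of $D$ as in Step 1. Put $\rho=|D-F|_\infty$, and replace $F_t$ by $[F_t-\rho]_+-[-F_t-\rho]_+$. The new coordinate has absolute value at most $|D_t|$ and is within $2\rho$ of $D_t$. Lemma 4(a) now gives $C2^j$-simple fields $D^j$, equal to zero when $2^j<k_0$, with

$$\|D-D^j\|_\infty\le CN(D)2^{-j/2},\qquad\|D^j\|_2\le\Lambda.$$

Telescope $Q(D)$ along these fields using (6). In each nonzero link, replace both factors by $C2^j$-simple fields within $1/T$, at an expected cost of at most $\Lambda$. By Lemma 7 and Cauchy–Schwarz, outside its exceptional event the link has expected absolute value at most

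$$C\sqrt{2^jT}\cdot N(D)2^{-j/2}\cdot\Lambda=\Lambda\sqrt T\,N(D).$$

The final remainder, for which $2^j>T/2$, satisfies the same bound directly from (6). The exceptional events have total probability at most $\Lambda/T$, and $|Q(D)|\le\Lambda T$ always. Therefore

$$\mathbb E\,Q(D)\le\Lambda\sqrt T\,N(D)\le\Lambda T^{1-1/p}.\qquad∎$$
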